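\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{Exact Minimax Exponents for a Class of Analytic Features of the Generation Time When Some Transmission Pairs Are False}}
\author{Claude}
\date{Autonomous unpublished manuscript}
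\maketitle

\begin{abstract}
Kreiss and Van Keilegom showed that the law of the generation time $G$ can be estimated consistently from transmission pairs without a parametric model. We ask how accurate estimates of features $\IE\psi(G)$ can be. The incubation period is only known to have mean at most $m$, $G$ has a bounded exponential moment, the exposure windows satisfy a mild condition, and a fraction $\epsilon\geq n^{-1/2}$ of the $n$ records may be false. Let $\psi$ be holomorphic inside the parabola with focus $0$ and vertex $-\rho$, of polynomial growth in smaller parabolas, and singular at the vertex. We prove that the supremum of the exponents $\beta$ for which the risk can be $O(\epsilon^\beta)$ is
$$\gamma=\tfrac2\pi\big(\arcsin\sqrt q+\sqrt{q(1-q)}\big),\qquad q=\min(\rho/m,1).$$
For $\IE\log(\rho+G)$ and for Gamma averages of the reciprocal reproduction number, with $\rho<m$, the minimax risk is $\epsilon^\gamma\exp(-\Theta(\log^{1/3}(1/\epsilon)))$. Without false records we determine the exponent of these examples only up to a factor of two. This suffices to rule out uniform root-$n$ estimation when $\rho\leq0.16m$.
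\end{abstract}

\textbf{Keywords:} Minimax Lower Bounds, Deconvolution, Contamination, Epidemics

\section{Introduction}
The speed of an epidemic is tied to the generation time $G$, the delay between two successive infections in a chain. If incidence grows at rate $r$, the Euler-Lotka equation gives the reproduction number through
\begin{equation}\label{eq:EL}
R_0^{-1}=\IE\big(e^{-rG}\big),
\end{equation}
see Wallinga and Lipsitch (2007) and Britton and Scalia Tomba (2019). Since infections are not seen, inference rests on the symptom onsets of transmission pairs. Kreiss and Van Keilegom (2022) fit Laguerre densities to such data. They bound the Hellinger error of the fitted law of the observations (their Theorem 4.1). From this they deduce consistency, without a rate, for the distribution of $G$ and for \eqref{eq:EL} (their Corollaries 4.4 and 4.5). They propose plug-in estimation of other \emph{features} of $G$ and expect smoothness of the feature to make up for slow non-parametric rates. They also note that their model takes every reported pair to be a true one.

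The contribution of this paper is the best possible rate in the step from the observations to a feature. About the incubation period we assume only that its mean is at most $m$, and we allow a fraction $\epsilon\geq n^{-1/2}$ of false records. Under an exponential moment bound for $G$ and a mild condition on the exposure windows, the answer is governed by
\begin{equation}\label{eq:gamma}
\gamma(q):=\frac2\pi\inf_{y>0}\big(\operatorname{arccot}y+qy\big)=
\begin{cases}\frac2\pi\big(\arcsin\sqrt q+\sqrt{q(1-q)}\big),&0\leq q<1,\\ 1,&q\geq1.\end{cases}
\end{equation}
For example, if $0<\rho<m$, the minimax mean absolute error for $\IE\log(\rho+G)$ is
\begin{equation}\label{eq:headline}
\epsilon^{\gamma(\rho/m)}\exp\big(-\Theta(\log^{1/3}(1/\epsilon))\big).
\end{equation}
With $\rho$ one day and $m$ five days the exponent is about $0.55$. The same exponent holds for a class of analytic features with a singularity at $-\rho$, and we obtain a corresponding result for \eqref{eq:EL} as a function of $rm$. A single estimator, which does not use $m$, $\epsilon$ or the feature, attains these rates.

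The incubation period plays the role of the error in a deconvolution problem. A bound on its mean limits the frequencies which it can suppress, and $\gamma$ results from the most harmful choice of these frequencies. The main work is to show that a \emph{probability density} can nearly realise this choice. Positivity forces a small loss, which produces the second factor in \eqref{eq:headline}.

Linear functionals in deconvolution with a known error of prescribed Fourier decay are treated by Butucea and Comte (2009) and Pensky (2017). For non-negative variables see Mabon (2016), and Comte and Mabon (2017) for densities under an unknown error. Gassiat et al.\ (2022) and Capitao-Miniconi et al.\ (2024) dispense with decay conditions and obtain logarithmic rates for densities. We are not aware of a published exact exponent for functionals when only the mean of a non-negative error is bounded.

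Several of our tools are borrowed. Minimum distance estimation and two-point bounds under the contamination model of Huber (1964) follow Donoho and Liu (1988) and Chen et al.\ (2018). Our distance is in the spirit of Neumann and Rei\ss{} (2009). Polyanskiy et al.\ (2017) use bounded analytic functions to find exponents for known noise channels. Lemma \ref{lem:budget} is an inequality of the type of Bode (1945) and Fano (1950), and Lemma \ref{lem:cont} follows the pattern of Bernstein's converse approximation theorem. Our class of features was suggested by McCarthy (1990), who identified the common range of the non-zero co-analytic Toeplitz operators by the coefficient decay $e^{-c\sqrt k}$. For Laguerre series this decay means convergence in a parabola. His theorem involves neither positivity nor rates of estimation.

Section \ref{sec:model} describes the model and Section \ref{sec:method} the estimator. Section \ref{sec:theory} states, discusses and proves the main results, and Section \ref{sec:concl} lists what remains open. The Appendix contains the classical results which we use and the remaining proofs.

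\section{Model}\label{sec:model}
The index case is infected at time $T_1$ in an exposure window $[0,W]$ at a location $C$. With incubation periods $I_1,I_2$, the two symptom onsets are
$$S_1=T_1+I_1,\qquad S_2=T_1+G+I_2.$$
A true record is $(S_1,S_2,W,C)$. We keep the independence structure of Kreiss and Van Keilegom (2022) and add a condition on $T_1$.

\medskip\noindent\textbf{Assumption (M):} Model\\
\emph{The variables $I_1,I_2,G$ and the vector $(T_1,W,C)$ are independent. $I_1$ and $I_2$ have density $\phi_I$ and $G$ has density $\phi_G$, both on $[0,\infty)$. The law of $(T_1,W,C)$ is fixed, $\IE T_1<\infty$, and $\liminf_{t\downarrow0}\IP(T_1\leq t)/t>0$.}
\medskip

The condition on $T_1$ holds for the uniform and truncated exponential infection times of their Remark 2.1 whenever $\IE W<\infty$. Fix $m,\lambda>0$ and $B\geq3$, and put
$$\cI:=\{\phi_I:\IE I_1\leq m\},\qquad\cG:=\{\phi_G:\IE e^{\lambda G}\leq B\}.$$
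Thus the incubation period may be heavy tailed, for instance log-normal, and its characteristic function may have zeros.

Let $P_{\phi_I,\phi_G}$ be the law of a true record. We observe $n$ independent draws from
$$(1-\epsilon)P_{\phi_I,\phi_G}+\epsilon Q,$$
where the unknown law $Q$ accounts for wrongly linked cases and wrong dates. For real measurable $\psi$ of at most polynomial growth, the minimax risk is
$$\cR(\psi):=\inf_{\hat\theta}\ \sup_{\phi_I\in\cI,\,\phi_G\in\cG,\,Q}\IE\Big|\hat\theta-\int\psi\phi_G\Big|.$$
Unless stated otherwise, $\epsilon\to0$, $n=n(\epsilon)\geq\epsilon^{-2}$, and
$$L:=\log(1/\epsilon),\qquad\Gamma_L(x):=\frac{2L}{\pi}\operatorname{arccot}\Big(\frac{\pi x}{2L}\Big).$$
By \eqref{eq:gamma},
\begin{equation}\label{eq:legendre}
\inf_{r>0}\big(\Gamma_L(r)+qr\big)=\gamma(q)L,
\end{equation}
and for $0<q<1$ the infimum is attained at $r=\frac{2L}\pi\sqrt{1/q-1}$.

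The letters $c,K$ denote positive constants which may change from line to line. They do not depend on $\epsilon$, $n$, $r$, $\phi_I$, $\phi_G$ or $Q$. In all lemmas and proofs we choose the unit of time so that $m=1$.

\section{Methodology}\label{sec:method}
Write $\Lambda_f(s):=\int_0^\infty e^{-st}f(t)dt$ for a function, $\Lambda_X(s):=\IE e^{-sX}$ for a random variable, and $\cF f(\omega):=\int_\IR e^{-i\omega t}f(t)dt$. Under (M),
\begin{equation}\label{eq:ident}
\Lambda_{S_2}=\Lambda_{S_1}\Lambda_{\phi_G}\qquad\text{for }\Re s\geq0.
\end{equation}
Let $\hat\Lambda_j(s):=n^{-1}\sum_{l=1}^ne^{-sS_{j,l}}$ and $\|f\|:=\sup_{\omega\in\IR}|f(i\omega)|/|1+i\omega|$. The estimator $\hat\phi_G$ minimises
$$\phi\mapsto\|\hat\Lambda_2-\hat\Lambda_1\Lambda_\phi\|$$
over $\cG$ up to $1/n$. For measurability we take the first such element of a fixed $L^1$-dense sequence in $\cG$. Features are estimated by $\int\psi\hat\phi_G$. A change of the time unit replaces $\|\cdot\|$ by an equivalent norm, so the estimator may be computed in any unit.

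\begin{lemma}\label{lem:stoch}
Under (M), $\IE\|\Lambda_{S_1}(\Lambda_{\hat\phi_G}-\Lambda_{\phi_G})\|\leq K(\epsilon+n^{-1/2})$.
\end{lemma}
\begin{proof}
The criterion differs from $\|\Lambda_{S_2}-\Lambda_{S_1}\Lambda_\phi\|$ by at most $Z:=\sum_{j=1}^2\|\hat\Lambda_j-\Lambda_{S_j}\|$. By \eqref{eq:ident}, the norm in the lemma is therefore at most $2Z+1/n$. The sample arises from a clean one by replacing a Binomial$(n,\epsilon)$ number of records, which changes $Z$ by at most $4\epsilon$ in expectation.

In a clean sample with average $\bar S_j$, the functions $e^{-i\omega\cdot}$ and $e^{-i\omega'\cdot}$ have squared empirical $L^2$-distance at most $2|\omega-\omega'|\bar S_j$. Those with $|\omega|\leq2^l$ are thus covered by $1+2^{l+1}\bar S_j/\delta^2$ balls of radius $\delta$. Symmetrisation and Dudley's entropy bound (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8) give
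$$\IE\sup_{|\omega|\leq2^l}|\hat\Lambda_j(i\omega)-\Lambda_{S_j}(i\omega)|\leq Kn^{-1/2}\,\IE\sqrt{\log(2+2^l\bar S_j)}\leq K2^{l/2}n^{-1/2}.$$
Multiply by $2^{1-l}$ and sum over $l\geq0$.
\end{proof}

It remains to remove the factor $\Lambda_{S_1}$. For a random variable $X\geq0$ let $U_X(\omega):=-\log|\Lambda_X(i\omega)|$, an even non-negative function. For $r>0$ let $\cC_r:=\{s:\Re(1/s)=1/r\}$. This is the circle with diameter $[0,r]$, without the origin. If $1/s=1/r+ix_0$, the substitution $\omega=-1/x$ turns the Poisson integral into
\begin{equation}\label{eq:poisson}
P_s[U]:=\frac1\pi\int_\IR\frac{\Re s}{|s-i\omega|^2}U(\omega)d\omega=\int_\IR p_r(x-x_0)U(-1/x)dx,
\end{equation}
where $p_r(x):=r/(\pi(1+r^2x^2))$.

\begin{lemma}\label{lem:budget}
For $X\geq0$ we have $\int_\IR U_X(1/x)dx\leq\pi\IE X$. If $\IE X\leq1$, then $P_s[U_X\wedge L]\leq L-\Gamma_L(r)$ for all $s\in\cC_r$.
\end{lemma}
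\begin{proof}
By Theorem \ref{thm:classical}(a) and Jensen's inequality,
$$P_r[U_X]\leq-\log\Lambda_X(r)\leq r\IE X.$$
Divide by $r$ and let $r\downarrow0$. Monotone convergence gives the first claim. Hence $v(x):=U_X(1/x)\wedge L$ satisfies $0\leq v\leq L$ and $\int v\leq\pi$. Under these constraints $\int p_r(x-x_0)v(x)dx$ is largest when $v=L$ on $|x-x_0|\leq\pi/(2L)$ and $v=0$ elsewhere. It then equals $\frac{2L}\pi\arctan\frac{\pi r}{2L}=L-\Gamma_L(r)$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let (M) hold and $\phi_I\in\cI$. Let $\nu$ be a difference of two densities on $[0,\infty)$ and $D:=2+e^L\|\Lambda_{S_1}\Lambda_\nu\|$. For all $r,\delta>0$,
\begin{align}
|\Lambda_\nu(r)|&\leq KD(1+r)^2e^{P_r[U_{I_1}\wedge L]-L}\leq KD(1+r)^2e^{-\Gamma_L(r)},\label{eq:real}\\
\sup_{s\in\cC_r}|\Lambda_\nu(s)|&\leq K_\delta De^{\delta r-\Gamma_L(r)}.\label{eq:circle}
\end{align}
\end{lemma}
\begin{proof}
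On the imaginary axis, $|\Lambda_\nu(s)/(1+s)|$ is at most $2$ and at most $De^{-L+U_{I_1}+U_{T_1}}$. Theorem \ref{thm:classical}(a) gives
$$|\Lambda_\nu(s)|\leq D|1+s|\exp\big(P_s[U_{I_1}\wedge L]-L+P_s[U_{T_1}]\big).$$
The first Poisson integral is bounded by Lemma \ref{lem:budget}. For \eqref{eq:real} use $\exp P_r[U_{T_1}]\leq1/\Lambda_{T_1}(r)\leq K(1+r)$, which follows from (M). For \eqref{eq:circle} use $|s|\leq r$ and
$$P_s[U_{T_1}]\leq M+\frac r\pi\int_\IR\big(U_{T_1}(1/x)-M\big)_+dx\leq M+\frac{\delta r}2.$$
The last step holds for large $M=M(\delta)$ because $U_{T_1}(1/x)$ is integrable.
\end{proof}

For $\nu=\hat\phi_G-\phi_G$ and $n\geq\epsilon^{-2}$, Lemma \ref{lem:stoch} gives $\IE D\leq K$.

\section{Theory}\label{sec:theory}
Define the minimax exponent $\beta^*(\psi):=\sup\{\beta:\cR(\psi)=O(\epsilon^\beta)\}$ and the parabolas
$$\Pi_\rho:=\{x^2:x\in\mathbb C,\ |\Im x|<\sqrt\rho\}=\{\zeta:(\Im\zeta)^2<4\rho(\Re\zeta+\rho)\}.$$

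\begin{theorem}\label{thm:feature}
Suppose that (M) holds and $n\geq\epsilon^{-2}$. Let $\psi$ be measurable and of at most polynomial growth on $[0,\infty)$.
\begin{enumerate}
\item[(a)] Let $\rho>0$. If $\psi$ extends holomorphically to $\Pi_\rho$, with at most polynomial growth on each $\Pi_{\rho'}$, $\rho'<\rho$, then $\beta^*(\psi)\geq\gamma(\rho/m)$.
\item[(b)] Let $\rho\geq0$. If there is no $\rho_1>\rho$ for which $\psi$ agrees almost everywhere on $(0,\infty)$ with a real analytic function on $(-\rho_1,\infty)$, then $\beta^*(\psi)\leq\gamma(\rho/m)$.
\end{enumerate}
In particular, $\beta^*(\psi)=\gamma(\rho/m)$ if $\psi$ is as in (a) and the vertex $-\rho$ is a singular point.
\end{theorem}

The second theorem concerns $R_0^{-1}$ at a given growth rate $r$.

\begin{theorem}\label{thm:R0}
Suppose that (M) holds and $n\geq\epsilon^{-2}$. For small $\epsilon$ and $1\leq rm\leq L^2$,
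$$e^{-KL^{1/3}}\leq\frac{\cR(e^{-r\cdot})}{e^{-\Gamma_L(rm)}}\leq KL^4.$$
For each $J>1$ there is $c>0$ such that, for small $\epsilon$ and $L/J\leq rm\leq JL$, the upper bound can be replaced by $e^{-cL^{1/3}}$.
\end{theorem}

We discuss the consequences first and prove the theorems in Section \ref{subsec:proof}.

\subsection{Discussion of Theorems \ref{thm:feature} and \ref{thm:R0}}\label{subsec:disc}
Two families show that the exponent cannot be improved for quite ordinary features:
\begin{equation}\label{eq:examples}
\psi(t)=\log(\rho+t)\qquad\text{and}\qquad\psi(t)=(1+t/\rho)^{-\alpha},\quad\alpha>0.
\end{equation}
In the second case $\IE\psi(G)$ is the average of \eqref{eq:EL} over a Gamma distribution for $r$ with shape $\alpha$ and rate $\rho$. For these features we also find the order of the second term.

\begin{corollary}\label{cor:examples}
Let (M) hold, $n\geq\epsilon^{-2}$, and let $\psi$ be as in \eqref{eq:examples} with $0<\rho<m$. For small $\epsilon$,
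$$\epsilon^{\gamma(\rho/m)}e^{-KL^{1/3}}\leq\cR(\psi)\leq\epsilon^{\gamma(\rho/m)}e^{-cL^{1/3}}.$$
\end{corollary}

The next corollary treats two sampling models with no unknown contamination. In the first, some secondary cases are unrelated to their index case. The second is the model of Kreiss and Van Keilegom (2022).

\begin{corollary}\label{cor:clean}
Let (M) hold, let $\psi$ be as in \eqref{eq:examples} with $0<\rho<m$, and put $\gamma=\gamma(\rho/m)$.
\begin{enumerate}
\item[(a)] Suppose that, with known probability $p\in(0,1)$, $S_2$ is replaced by an independent draw from a known density $\phi_{\rm bg}$ on $[0,\infty)$ with finite mean. If $\phi_{\rm bg}(t)\geq ce^{-\lambda t}$ and $\IE e^{\lambda T_1}<\infty$, the minimax risk over $\cI\times\cG$ is
$$n^{-\gamma/2}\exp\big(-\Theta(\log^{1/3}n)\big).$$
\item[(b)] If all records are true, the minimax risk over $\cI\times\cG$ lies between $n^{-\gamma-o(1)}$ and $n^{-\gamma/2}$ for large $n$. Since $\gamma(0.16)<1/2$, it is not $O(n^{-1/2})$ when $\rho\leq0.16m$.
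\end{enumerate}
\end{corollary}

Both corollaries are proved in Section \ref{app:cor}.

\begin{remark}[The ratio estimator]\label{rem:ratio}
Equation \eqref{eq:ident} suggests estimating $R_0^{-1}$ by $\min(1,\hat\Lambda_2(r)/\hat\Lambda_1(r))$. For non-negative records its error is at most $\sum_j|\hat\Lambda_j(r)-\Lambda_{S_j}(r)|/\Lambda_{S_1}(r)$. This gives the risk bound $K(1+r)\epsilon e^{rm}$, which is trivial at $rm=L$. The minimax risk at that point is $\epsilon^{0.36\ldots+o(1)}$.

If all records are true, $\hat\Lambda_j(r)$ has variance at most $\Lambda_{S_1}(r)/n$, and the bound becomes $K((1+r)e^{rm}/n)^{1/2}$. Integrating it shows that the Gamma averages have risk $O(n^{-1/2})$ for $\rho>m/2$. So the exponent $\gamma/2$ is exact in Corollary \ref{cor:clean}(a), but not in general in (b).
\end{remark}

\begin{remark}[Stability of the model]
Both theorems and Corollary \ref{cor:examples} remain true if $\cR(\psi)$ is replaced by the largest difference in $\IE\psi(G)$ between two models in $\cI\times\cG$ whose records have total variation distance at most $\epsilon$. Indeed, \eqref{eq:ident} gives $D\leq6$ for such models, and the lower bounds are proved with such pairs. We thus have the best uniform exponent for converting a total variation error of a fitted model into an error of its features.
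\end{remark}

\begin{remark}[Scope of the lower bounds]
The lower bounds hold even if $\phi_I$ is revealed and $T_1$ is observed. For any fixed $k$, the generation time densities in the proof can be taken to have $k$ uniformly bounded derivatives. The least favourable $\phi_I$ changes with $\epsilon$, however. The bounds therefore do not exclude asymptotic normality at a fixed model.
\end{remark}

\subsection{Proof of Theorems \ref{thm:feature} and \ref{thm:R0}}\label{subsec:proof}
We state four lemmas, which are proved in Section \ref{app:lem}. By Lemma \ref{lem:budget}, a non-negative variable with mean at most one can have $|\Lambda_X(i\omega)|\leq e^{-L}$ for all $|\omega|\geq\Omega$ only if $\Omega\geq2L/\pi$. The first lemma shows that this is asymptotically attained.

\begin{lemma}\label{lem:filter}
There is $K_0>0$ such that for all large $L$ some density $\mu$ on $[0,\infty)$ with mean at most one satisfies
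$$|\Lambda_\mu(i\omega)|\leq e^{-L}\qquad\text{for }|\omega|\geq\Omega_L:=\frac{2L}\pi+K_0L^{1/3}.$$
\end{lemma}

The second shows that a loss of order $L^{1/3}$ is unavoidable.

\begin{lemma}\label{lem:loss}
For each $J>1$ there is $c>0$ such that
$$P_r[U_X\wedge L]\leq L-\Gamma_L(r)-cL^{1/3}$$
for all large $L$, all $r\in[L/J,JL]$ and all $X\geq0$ with $\IE X\leq1$.
\end{lemma}

Next we describe the perturbations of $\phi_G$ which $\mu$ hides. For $\Re s>0$ put
$$O_L(s):=\exp\Big(-\frac{2L}\pi\arctan\frac{\Omega_L}s\Big),\qquad\text{so that}\quad\log|O_L(s)|=-L\,P_s[\mathbf 1_{[-\Omega_L,\Omega_L]}].$$
Thus $|O_L(i\omega)|$ equals $e^{-L}$ for $|\omega|<\Omega_L$ and $1$ for $|\omega|>\Omega_L$. On the real space $L^2(\IR)$ define
$$\|u\|_L^2:=\frac1{2\pi}\int_\IR|\cF u(\omega)|^2|O_L(i\omega)|^{-2}d\omega.$$
Fix an integer $k\geq0$ and let $a:=2\lambda$. For $t\geq0$ put $\phi_0(t):=ae^{-at}$ and $\kappa(t):=t^{k+1}e^{-2at}/(k+1)!$. For $u\in L^2(0,\infty)$ and a small constant $c_1>0$ let
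\begin{equation}\label{eq:nu}
\nu_u:=c_1\,\kappa'*(e^{-a\cdot}u),\qquad\text{so that}\quad\Lambda_{\nu_u}(s)=\frac{c_1s}{(s+2a)^{k+2}}\Lambda_u(s+a).
\end{equation}

\begin{lemma}\label{lem:two}
For small $c_1$ and all large $L$ there is $\phi_I\in\cI$ such that every $u\in L^2(0,\infty)$ with $\|u\|_L\leq1$ satisfies
\begin{equation}\label{eq:hidden}
\phi_0\pm\nu_u\in\cG\qquad\text{and}\qquad|\phi_I*\nu_u|\leq e^{-L}\phi_0.
\end{equation}
Consequently $\cR(\psi)\geq|\int\psi\nu_u|$ for every sample size.
\end{lemma}

\begin{lemma}\label{lem:cont}
Let $\rho_1>0$ and $\beta>\gamma(\rho_1)$. Suppose that $|\int\psi\nu_u|\leq Ke^{-\beta L}\|u\|_L$ for all $u\in L^2(0,\infty)$ and all large integers $L$. Then $\psi$ agrees almost everywhere on $(0,\infty)$ with a real analytic function on $(-\rho_1,\infty)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:R0}]
The upper bounds follow from \eqref{eq:real}, $\IE D\leq K$ and Lemma \ref{lem:loss}.

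For the lower bound, Theorem \ref{thm:classical}(b) provides a real $u_L\in L^2(0,\infty)$ with $\Lambda_{u_L}(s)=O_L(s)/(1+s)$. It has $\|u_L\|_L^2=1/2$. Write $\Omega_L=(1+\delta)2L/\pi$, where $\delta\leq KL^{-2/3}$. Since $\arctan((1+\delta)y)\leq\arctan y+\delta/2$ for $y>0$, we have $\log O_L(r)\geq-\Gamma_L(r)-KL^{1/3}$. As $O_L$ increases on $(0,\infty)$, \eqref{eq:nu} gives
\begin{equation}\label{eq:explicit}
\Lambda_{\nu_{u_L}}(r)\geq\frac{cr}{(1+r)^{k+3}}\,e^{-\Gamma_L(r)-KL^{1/3}}\qquad\text{for all }r>0.
\end{equation}
Lemma \ref{lem:two} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:feature}]
For (b), suppose that $\beta^*(\psi)>\gamma(\rho)$. By continuity of $\gamma$ there are $\rho_1>\rho$ and $\beta>\gamma(\rho_1)$ with $\cR(\psi)=O(\epsilon^\beta)$. Lemmas \ref{lem:two} and \ref{lem:cont} then contradict the assumption on $\psi$.

For (a), let $\nu:=\hat\phi_G-\phi_G$ and fix $0<2\delta<\rho'<\rho$. We first cut off $\psi$ with the even entire function
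$$\chi(x):=\pi^{-1/2}\int_{-L}^Le^{-(x-y)^2}dy.$$
On $\IR$ we have $0\leq\chi\leq1$, and $1-\chi(x)\leq e^{-L^2/4}$ for $|x|\leq L/2$. Since $\int e^{\lambda t}|\nu(t)|dt\leq2B$,
\begin{equation}\label{eq:cut}
\Big|\int\psi(t)\big(1-\chi(\sqrt t)\big)\nu(t)dt\Big|\leq Ke^{-cL^2}.
\end{equation}
The odd function $x\psi(x^2)\chi(x)$ is holomorphic for $|\Im x|<\sqrt\rho$. For $|\Im x|\leq\sqrt{\rho'}$ it is bounded by $K(1+|x|)^K\exp(-(|\Re x|-L)_+^2)$. Shifting the contour in its Fourier transform and inverting gives
$$\psi(t)\chi(\sqrt t)=\int_0^\infty A(\xi)\frac{\sin(\xi\sqrt t)}{\sqrt t}d\xi,\qquad|A(\xi)|\leq KL^Ke^{-\sqrt{\rho'}\xi}.$$
The Laplace transform of $y\mapsto\sin(2\sqrt{ty})/\sqrt{\pi t}$ is $z^{-3/2}e^{-t/z}$, as termwise integration shows. Hence, for every $r>0$,
$$\frac{\sin(\xi\sqrt t)}{\sqrt t}=\frac1{2i\sqrt\pi}\int_{\Re z=1/r}e^{\xi^2z/4}\,e^{-t/z}z^{-3/2}dz.$$
This integral converges absolutely, uniformly in $t$. Integrating against $\nu$ yields
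$$\Big|\int\frac{\sin(\xi\sqrt t)}{\sqrt t}\nu(t)dt\Big|\leq K\sqrt r\,e^{\xi^2/(4r)}\sup_{s\in\cC_r}|\Lambda_\nu(s)|.$$
Choose $r=\xi/(2\sqrt{\rho'})$, so that $\xi^2/(4r)-\sqrt{\rho'}\xi=-\rho'r$. By \eqref{eq:circle} and \eqref{eq:legendre},
$$\Big|\int\psi(t)\chi(\sqrt t)\nu(t)dt\Big|\leq K_\delta DL^K\int_0^\infty\sqrt r\,e^{-(\rho'-\delta)r-\Gamma_L(r)}dr\leq K_\delta DL^Ke^{-\gamma(\rho'-2\delta)L}.$$
Together with \eqref{eq:cut} and $\IE D\leq K$, this gives $\beta^*(\psi)\geq\gamma(\rho'-2\delta)$. Let $\delta\downarrow0$ and $\rho'\uparrow\rho$.
\end{proof}

\section{Conclusion and Related Questions}\label{sec:concl}
When some records may be false, the accuracy of an analytic feature depends on how far its singularity lies from the origin, relative to the bound on the mean incubation period. For the features covered by both parts of Theorem \ref{thm:feature}, the exponent is one exactly when $\rho\geq m$, and it is given by \eqref{eq:gamma} below this threshold.

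Three questions remain. We have not found the exact exponent when all records are true. Remark \ref{rem:ratio} shows that it is not always $\gamma/2$, because rare early onsets then have small sampling variance. If the singularities on the boundary of $\Pi_\rho$ lie away from the vertex, the two parts of Theorem \ref{thm:feature} need not meet. Finally, Lemma \ref{lem:loss} is proved by compactness and does not identify the constant in front of $L^{1/3}$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Bode, H.~W. (1945). \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand.
\item Britton, T. and Scalia Tomba, G. (2019). Estimation in emerging epidemics: biases and remedies. \emph{J. R. Soc. Interface} 16.
\item Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. \emph{Bernoulli} 15.
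\item Capitao-Miniconi, J., Gassiat, \'E. and Leh\'ericy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46.
\item Comte, F. and Mabon, G. (2017). Laguerre deconvolution with unknown matrix operator. \emph{Math. Methods Statist.} 26.
\item Donoho, D.~L. and Liu, R.~C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16.
\item Duren, P.~L. (1970). \emph{Theory of $H^p$ Spaces}. Academic Press.
\item Fano, R.~M. (1950). Theoretical limitations on the broadband matching of arbitrary impedances. \emph{J. Franklin Inst.} 249.
\item Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50.
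\item Huber, P.~J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35.
\item Kreiss, A. and Van Keilegom, I. (2022). Semi-parametric estimation of incubation and generation times by means of Laguerre polynomials. \emph{J. Nonparametr. Stat.} 34. arXiv:2012.15611.
\item Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd ed. Griffin.
\item Mabon, G. (2016). Adaptive deconvolution of linear functionals on the nonnegative real line. \emph{J. Statist. Plann. Inference} 178.
\item McCarthy, J.~E. (1990). Common range of co-analytic Toeplitz operators. \emph{J. Amer. Math. Soc.} 3.
\item Neumann, M.~H. and Rei\ss, M. (2009). Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli} 15.
\item Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. \emph{Ann. Statist.} 45.
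\item Polyanskiy, Y., Suresh, A.~T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proc. COLT}.
\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wallinga, J. and Lipsitch, M. (2007). How generation intervals shape the relationship between growth rates and reproductive numbers. \emph{Proc. R. Soc. B} 274.
\end{list}

\section{Appendix}
\subsection{Results from the Literature}
For (a) and (b) below see Duren (1970, Chapters 2 and 11). Part (c) is the Legendre series form of Bernstein's theorem (Szeg\H{o}, 1975, Section 9.1). For (d) see Lukacs (1970, Section 7.3).

\begin{theorem}\label{thm:classical}
\begin{enumerate}
\item[(a)] If $f$ is bounded and continuous for $\Re s\geq0$ and holomorphic for $\Re s>0$, then $\log|f(s)|\leq P_s[\log|f(i\cdot)|]$.
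\item[(b)] (Paley-Wiener) A holomorphic $f$ on $\Re s>0$ equals $\Lambda_u$ for some $u\in L^2(0,\infty)$ if and only if $\sup_{r>0}\int|f(r+i\omega)|^2d\omega<\infty$. Its boundary function is then $\cF u$, and the supremum equals $\int|\cF u|^2$.
\item[(c)] (Bernstein) If the $L^2$-distance of $g$ from the polynomials of degree $N$ on a compact interval is $O(e^{-cN})$, then $g$ agrees almost everywhere with a real analytic function on that interval.
\item[(d)] (Marcinkiewicz) The exponential of a polynomial of degree greater than two is not a characteristic function.
\end{enumerate}
\end{theorem}

\subsection{Proofs of Section \ref{subsec:disc}}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:examples}]
Write $\gamma=\gamma(\rho)<1$, and put $\alpha=0$ for the logarithm. If $\nu$ is a difference of two members of $\cG$, then
$$\int\psi\nu=c_\psi\int_0^\infty r^{\alpha-1}e^{-\rho r}\Lambda_\nu(r)dr$$
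with a constant $c_\psi\neq0$. For $\nu=\nu_{u_L}$ the integrand is positive by \eqref{eq:explicit}. Restrict the integral to $[r_*,r_*+1]$, where $r_*$ is the minimiser in \eqref{eq:legendre} for $q=\rho$. This gives
\begin{equation}\label{eq:gap}
\Big|\int\psi\nu_{u_L}\Big|\geq e^{-\gamma L-KL^{1/3}},
\end{equation}
and Lemma \ref{lem:two} proves the lower bound.

For the upper bound take $\nu=\hat\phi_G-\phi_G$. Choose $J$ so large that $\Gamma_L(L/J)\geq(1+\gamma)L/2$ and $\rho J\geq2$. Since $|\Lambda_\nu(r)|\leq\min(2,Kr)$, the ranges $r\leq\epsilon$ and $r\geq JL$ contribute at most $K\epsilon$. By \eqref{eq:real}, the range $\epsilon\leq r\leq L/J$ contributes at most $DL^Ke^{-(1+\gamma)L/2}$. By \eqref{eq:real}, Lemma \ref{lem:loss} and \eqref{eq:legendre}, the remaining range contributes at most $DL^Ke^{-\gamma L-cL^{1/3}}$. Now take expectations.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clean}]
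For (a) take $L=\frac12\log n$ and replace $\hat\Lambda_2$ by $(\hat\Lambda_2-p\Lambda_{\phi_{\rm bg}})/(1-p)$. The proof of Lemma \ref{lem:stoch} again gives $\IE D\leq K$, and the upper bound follows as above.

For the lower bound, compare the generation time densities $\phi_0\pm\nu_{u_L}$ under the incubation density of Lemma \ref{lem:two}. Given $(T_1,W,C,I_1)$, the two densities of $S_2$ are at least $p\phi_{\rm bg}$. By \eqref{eq:hidden} they differ by at most $2e^{-L}\phi_0(\cdot-T_1)$. The $\chi^2$-divergence for one record is thus at most
$$\frac{4e^{-2L}}p\,\IE\int_0^\infty\frac{\phi_0(t)^2}{\phi_{\rm bg}(t+T_1)}dt\leq\frac Kn.$$
The divergence for the whole sample is therefore bounded. Le Cam's two-point bound gives risk at least $c|\int\psi\nu_{u_L}|$, and \eqref{eq:gap} applies.

In (b), clean data are the special case $Q=P_{\phi_I,\phi_G}$ of the model with $\epsilon=n^{-1/2}$, which gives the upper bound. For the lower bound take $L=\log(2n)$. By \eqref{eq:hidden}, the two samples have total variation distance at most $ne^{-L}=1/2$. So the risk is at least $\frac12|\int\psi\nu_{u_L}|$, and \eqref{eq:gap} applies again.
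\end{proof}

\subsection{Proofs of Section \ref{subsec:proof}}\label{app:lem}
\begin{proof}[Proof of Lemma \ref{lem:filter}]
We square a band-limited function which is exponentially small at negative times. Its transform is modelled on that of the regular Coulomb wave function. Put $t_0:=L/\pi$ and $b:=L^{1/3}\geq1$, and define
$$w(s):=\frac{1+s^2}{(1+bs)^4},\qquad H(s):=w(s)e^{-t_0\arctan s}.$$
For $\Re s>0$ we have $0<\Re\arctan s<\pi/2$. By Theorem \ref{thm:classical}(b), $H=\Lambda_f$ for a real $f\in L^2(0,\infty)$. On the boundary, $\arctan(i\omega)=i\operatorname{artanh}\omega$ for $|\omega|<1$, while the real part is $\pi/2$ for $|\omega|>1$.

Let $g$ be the real function on $\IR$ with $\cF g(\omega)=H(i\omega)\mathbf 1(|\omega|<1)$. By Plancherel's identity,
\begin{align*}
\int_\IR g^2&=\frac1{2\pi}\int_{-1}^1\frac{(1-\omega^2)^2}{(1+b^2\omega^2)^4}d\omega\geq\frac cb,\\
\int_{-\infty}^0g^2&\leq\|g-f\|_2^2=\frac{e^{-L}}{2\pi}\int_{|\omega|>1}|w(i\omega)|^2d\omega\leq\frac{e^{-L}}{b^8}.
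\end{align*}
Let $Z$ have density proportional to $g^2$ on $[0,\infty)$. The Fourier transform of $g^2$ vanishes outside $(-2,2)$. Hence, for $|\omega|\geq2$ and large $L$,
$$|\Lambda_Z(i\omega)|\leq\int_{-\infty}^0g^2\Big/\int_0^\infty g^2\leq e^{-L}.$$

It remains to bound $\IE Z$. On $(-1,1)$ we have
$$e^{it_0\omega}\cF g(\omega)=w(i\omega)e^{-it_0(\operatorname{artanh}\omega-\omega)}.$$
This tends to zero at $\pm1$. Since $t_0\leq b^3$, its derivative is bounded in modulus by
$$|w'(i\omega)|+\frac{t_0\omega^2}{1-\omega^2}|w(i\omega)|\leq\frac{6b+b^3\omega^2}{(1+b^2\omega^2)^2}\leq\frac{6b}{1+b^2\omega^2}.$$
Plancherel's identity gives $\int(t-t_0)^2g(t)^2dt\leq Kb$, so $\IE(Z-t_0)^2\leq Kb^2$. Thus $\IE Z\leq t_0+K_0b/2=\Omega_L/2$ for a suitable $K_0$. Take for $\mu$ the density of $2Z/\Omega_L$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loss}]
Let $\Delta:=L-\Gamma_L(r)-P_r[U_X\wedge L]\geq0$. If the lemma fails, there are sequences $L\to\infty$, $r\in[L/J,JL]$ and $X$ along which $\Delta=o(L^{1/3})$. Put $A:=\pi/(2L)$ and $v(x):=U_X(1/x)\wedge L$. By \eqref{eq:poisson},
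$$\Delta=\int\big(p_r(x)-p_r(A)\big)\big(L\mathbf 1(|x|\leq A)-v(x)\big)dx+p_r(A)\Big(\pi-\int v\Big).$$
The first integrand and the last term are non-negative. Therefore
$$\Delta\geq\big(p_r(A)-p_r(2A)\big)\Big(\pi-\int_{-2A}^{2A}v\Big).$$
As $p_r(A)-p_r(2A)\geq cL$, we obtain $\int_{-2A}^{2A}v=\pi-o(L^{-2/3})$. At most $\pi/2$ of this mass lies in $[-A/2,A/2]$. Along a subsequence, then, $\frac{L^2}\pi\int_{-2A}^{2A}x^2v(x)dx$ tends to some $\tau\in(0,\infty)$. Define
$$H(s):=\exp\Big(-\frac1\pi\int_{-2A}^{2A}\frac{s\,v(x)}{1+s^2x^2}dx\Big),\qquad\Re s>0.$$
Since $v$ is even, $-\log|H(s)|=\int_{-2A}^{2A}p_{r'}(x-x_0)v(x)dx$ when $1/s=1/r'+ix_0$. This is at most $P_s[U_X]$, so $|\Lambda_X|\leq|H|$ by Theorem \ref{thm:classical}(a).

Now put $s=L^{2/3}\zeta$. The expansion $s/(1+s^2x^2)=s-s^3x^2+O(|s|^5A^4)$ shows that $e^sH(s)\to e^{\tau\zeta^3}$ locally uniformly in $\Re\zeta>0$. By Montel's theorem, $\Lambda_X(s)/H(s)$ converges along a further subsequence to a holomorphic function $w(\zeta)$ with $|w|\leq1$. For real $s>0$, Jensen's inequality gives $\Lambda_X(s)\geq e^{-s}$. Hence $w(\zeta)\geq e^{-\tau\zeta^3}$ for $\zeta>0$. Harnack's inequality for the non-negative harmonic function $1-\Re w$ yields
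$$\zeta\,(1-w(1))\leq1-w(\zeta)\leq\tau\zeta^3,\qquad0<\zeta<1.$$
So $w(1)=1$, and $w\equiv1$ by the maximum principle.

With $Y:=L^{2/3}(X-1)$ we have shown that $\IE e^{-\zeta Y}\to e^{\tau\zeta^3}$ for $\Re\zeta>0$. The characteristic functions $y\mapsto\IE e^{-(1-iy)Y}/\IE e^{-Y}$ thus converge to $\exp(\tau((1-iy)^3-1))$. By L\'evy's continuity theorem this limit is a characteristic function, which contradicts Theorem \ref{thm:classical}(d).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
For $v\in L^2(0,\infty)$ the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\kappa'*(e^{-a\cdot}v)(t)|\leq e^{-at}\|e^{a\cdot}\kappa'\|_2\|v\|_2.
\end{equation}
The first $k$ derivatives satisfy bounds of the same form, because $\kappa^{(j)}(0)=0$ for $j\leq k$. As $\|u\|_2\leq\|u\|_L\leq1$, we get $|\nu_u|\leq\phi_0/2$ for small $c_1$. Moreover $\int\nu_u=0$ by \eqref{eq:nu}, and $\int e^{\lambda t}\phi_0(t)dt=2$. Hence $\phi_0\pm\nu_u\in\cG$.

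With $\mu$ from Lemma \ref{lem:filter}, let $\phi_I(t):=e^{-at}\mu(t)/\Lambda_\mu(a)$. A decreasing weight does not increase the mean, so $\phi_I\in\cI$. Jensen's inequality gives $\Lambda_\mu(a)\geq e^{-a}$. Furthermore,
$$\phi_I*\nu_u=\frac{c_1}{\Lambda_\mu(a)}\,\kappa'*\big(e^{-a\cdot}(\mu*u)\big).$$
Since $|\Lambda_\mu(i\omega)O_L(i\omega)|\leq e^{-L}$ almost everywhere, we have $\|\mu*u\|_2\leq e^{-L}\|u\|_L$. Now \eqref{eq:cs} gives \eqref{eq:hidden} for small $c_1$.

A true record is a function of $(T_1,W,C,I_1)$ and the independent variable $G+I_2$. The laws $P_\pm:=P_{\phi_I,\phi_0\pm\nu_u}$ therefore have total variation distance at most $\|\phi_I*\nu_u\|_1\leq\epsilon$. The measure $(1-\epsilon)\max(P_+,P_-)$ then has mass at most one, so some probability measure dominates it. That measure can be written both as $(1-\epsilon)P_++\epsilon Q_+$ and as $(1-\epsilon)P_-+\epsilon Q_-$. The two models produce the same law of the data, while their features differ by $2|\int\psi\nu_u|$.
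\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
Let $\tilde\psi(t):=e^{-at}\int_0^\infty\psi(t+y)\kappa'(y)dy$ for $t>0$. Then $\tilde\psi\in L^2(0,\infty)$ and $\int\psi\nu_u=c_1\int\tilde\psi u$. In the sense of distributions on $(0,\infty)$,
$$\Big(2a-\frac d{dt}\Big)^{k+2}\big(e^{at}\tilde\psi\big)=-\psi'.$$
It therefore suffices to continue $\tilde\psi$ analytically to $(-\rho_1,\infty)$.

By the Hahn-Banach theorem, $u\mapsto\int\tilde\psi u$ extends from $L^2(0,\infty)$ to $L^2(\IR)$ with the same bound in $\|\cdot\|_L$. The extension is $u\mapsto\int g_Lu$ for some $g_L\in L^2(\IR)$ with
\begin{equation}\label{eq:dual}
g_L=\tilde\psi\text{ on }(0,\infty),\qquad\int|\cF g_L(\omega)|^2|O_L(i\omega)|^2d\omega\leq Ke^{-2\beta L}.
\end{equation}
The function $d_L(t):=g_L(-t)-g_{L-1}(-t)$ vanishes for $t<0$. Since $|O_L(i\omega)|$ is even in $\omega$ and non-increasing in $L$, the integral bound in \eqref{eq:dual} also holds for $d_L$. Theorem \ref{thm:classical}(b), applied to $O_L\Lambda_{d_L}$, transfers this bound to every line $\Re s=r>0$. On such a line $|O_L(s)|\geq O_L(r)$, because the Poisson integral of an interval is largest opposite its midpoint. Plancherel's identity gives
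$$\|e^{-r\cdot}d_L\|_2\leq Ke^{-\beta L}/O_L(r).$$
Choose $y>0$ with $\frac2\pi(\operatorname{arccot}y+\rho_1y)<\beta$ and put $r=y\Omega_L$. For large $L$,
$$\|d_L\|_{L^2(0,\rho_1)}\leq K\exp\Big(-\beta L+\frac{2L}\pi\operatorname{arccot}y+\rho_1y\Omega_L\Big)\leq e^{-cL}.$$
Thus $g_L$ converges in $L^2(-\rho_1,\infty)$ to an extension $g$ of $\tilde\psi$, with error $O(e^{-cL})$.

Let $f_L$ be the function whose Fourier transform is the restriction of $\cF g_L$ to $[-\Omega_L,\Omega_L]$. By \eqref{eq:dual}, $\|g_L-f_L\|_2\leq Ke^{-\beta L}$ and $|f_L^{(j)}|\leq Ke^L\Omega_L^{j+1}$ for all $j\geq0$. Fix $M>\rho_1$. On $[-M,M]$, the Taylor polynomial of $f_L$ with $N$ terms has error at most $Ke^L\Omega_L(eM\Omega_L/N)^N$. This is $O(e^{-L})$ when $N$ is a large enough fixed multiple of $L$. So $g$ is within $O(e^{-cL})$ of a polynomial of degree $O(L)$ in $L^2(-\rho_1,M)$. By Theorem \ref{thm:classical}(c), $g$ has a real analytic version on this interval. Since $M$ is arbitrary, the proof is complete.
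\end{proof}

\end{document}
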